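# TVERBERG'S THEOREM FOR EFFICIENT SOLUTIONS OF MULTICRITERIA LOCATION PROBLEMS WITH RECTILINEAR NORM IN $\mathbf R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many demand points in $\mathbf R^n$ guarantee $r$ disjoint groups with a common efficient location. For the Euclidean norm the answer is Tverberg's number $(r-1)(n+1)+1$. For the rectilinear norm we prove that the answer is the same if $r$ is a prime power and $n\ge3$. For every other $r\ge 2$ it is at least $(r-1+c_r)n$ for some $c_r>0$ and all sufficiently large $n$. For the $\ell_p$ norm, $1\le p\le\infty$, Tverberg's number suffices in all dimensions if and only if $r$ is a prime power or $p\in\{2,\infty\}$.

2020 *Mathematics Subject Classification.* 90B85, 90C29, 52A35.
*Key words and phrases.* location problem, efficiency, rectilinear norm, weighted median, Tverberg's theorem.

**1. Introduction.** Let $D=\{d_i:i\in V\}$ be a set of $m$ demand points in $\mathbf R^n$, and let $\|\cdot\|$ be a norm. The multicriteria location problem is

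$$\text{(P)}\qquad \min_{x\in\mathbf R^n}\ (\|x-d_i\|)_{i\in V}.$$

A location is *efficient* if no other location is at least as close to every demand point and closer to one of them. We write $E(D)$ for the set of efficient locations. Each probability vector $\mu$ on $V$ also defines a minisum problem

$$(\mathrm P_\mu)\qquad \min_{x\in\mathbf R^n}\ \sum_{i\in V}\mu_i\|x-d_i\|.$$

For the Euclidean norm, $E(D)$ is the convex hull of $D$ [10]. For the rectilinear norm it is computed in $\mathbf R^2$ in [4], and in $\mathbf R^3$ by Kon [9] and by Chepoi and Nouioua [5]. Kon uses weighted medians to show that it keeps a form of convexity: any two efficient locations are joined by a zig-zag path of efficient locations. General norms are treated in [6], and a counterpart of Carathéodory's theorem is given in [17].

In this article we ask whether efficient sets also intersect as convex hulls do. For $r\ge2$, let $\tau_p(r,n)$ be the least $m$ such that any $m$ demand points in $\mathbf R^n$ with the $\ell_p$ norm contain disjoint nonempty groups $D_1,\dots,D_r$ with

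$$E(D_1)\cap\dots\cap E(D_r)\ne\emptyset .$$

Tverberg's theorem [15], with its well-known sharpness, says that $\tau_2(r,n)=(r-1)(n+1)+1$ for all $r$. For the rectilinear norm the answer depends on the factorization of $r$. We prove that

$$\tau_1(r,n)=(r-1)(n+1)+1\quad\text{if $r$ is a prime power and $n\ge3$,}$$

$$\liminf_{n\to\infty}\tau_1(r,n)/n>r-1\quad\text{if $r$ is not a prime power.}$$

The second statement is our main result.

Prime powers are known to govern Tverberg's problem for arbitrary continuous maps of a simplex. The positive result [2, 13, 16] readily gives our upper bound. Counterexamples for other $r$ were obtained by Frick [7] from work of Özaydin [13] and of Mabillard and Wagner [12]; see also [3, 8]. Avvakumov, Karasev and Skopenkov [1] strengthened them.

Those counterexamples are made by deforming a map to cancel its multiple points. A rectilinear instance cannot be deformed in this way, because only the $n$ coordinate orders of the demand points matter. Nor would a counterexample in a subspace suffice: every polyhedral normed space is a subspace of some $\ell_\infty^n$, where we shall see that Tverberg's bound holds for all $r$. We take from [1] only the existence of an equivariant map, and we construct linear orders whose weighted medians are forced to evaluate it.

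Section 2 restates the problem in terms of weights. Section 3 settles prime powers, and section 4 prepares the equivariant map. The main result is proved in section 5. The other $\ell_p$ norms are treated in section 6, and section 7 contains conclusions.

**2. Common optimal solutions of minisum problems.** Let $X(V)$ be the compact set of $r$-tuples $\lambda=(\lambda^1,\dots,\lambda^r)$ of probability vectors on $V$ with pairwise disjoint supports. We call the superscripts *groups*. For $S\subset V$ we put

$$\lambda(S)\equiv(\lambda^1(S),\dots,\lambda^r(S)),\qquad \delta(S)\equiv\lambda(S)-\tfrac12\mathbf 1,$$

where $\mathbf 1=(1,\dots,1)$, and we write $\lambda(i)$ for $\lambda(\{i\})$. Inequalities between vectors, including strict ones, hold in every component. We constantly use that *$\lambda(S)$ has a zero component whenever $|S|\le r-1$.*

A family $(d_i)_{i\in V}$, possibly with repeated points, is *splittable* if $(\mathrm P_{\lambda^1}),\dots,(\mathrm P_{\lambda^r})$ have a common optimal solution for some $\lambda\in X(V)$. By the separation theorem, an efficient solution for finitely many convex functions minimizes a convex combination of them. Conversely, an optimal solution of $(\mathrm P_\mu)$ is efficient for the support of $\mu$. Hence distinct points are splittable exactly when groups $D_1,\dots,D_r$ as above exist.

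Optimal solutions of $(\mathrm P_\mu)$ have norm at most $2\max_i\|d_i\|$. By compactness, the splittable families form a closed set. Repeated points in a non-splittable family can therefore be separated by a small perturbation.

A set $S$ is *unanimous* for $\lambda$ if $\delta(S)\ge0$ or $\delta(S)\le0$. A *chain* is a family of sets totally ordered by inclusion.

**Lemma 1.** *Let $\mathcal F$ be a union of $n$ chains of subsets of $V$. If no $\lambda\in X(V)$ makes all members of $\mathcal F$ unanimous, then $\tau_1(r,n)>|V|$.*

*Proof.* Choose a linear order of $V$ in which the members of the $j$th chain are initial segments, and let $d_i^j$ be the rank of $i$ in it. As in [9, section 2], $x$ is optimal in $(\mathrm P_\mu)$ if and only if each $x^j$ is a weighted median, that is, both $\{i:d_i^j<x^j\}$ and $\{i:d_i^j>x^j\}$ have weight at most $1/2$. Suppose that $x$ is optimal for all $\lambda^g$. Then $\{i:d_i^j\le k\}$ has $\delta\le0$ if $k<x^j$, and $\delta\ge0$ otherwise. Thus all members of $\mathcal F$ are unanimous, a contradiction. □

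Let $\mathcal P$ be a maximal chain of subsets of $V$, all of them unanimous. Let $L^-$ be its first member for which $\delta<0$ fails, and $L^+$ its last member for which $\delta>0$ fails. Each step along $\mathcal P$ changes at most one component of $\delta$. Hence there are groups $a,b$ such that

$$\delta^a(L^-)=0,\quad \delta^g(L^-)<0\ \ (g\ne a);\qquad \delta^b(L^+)=0,\quad \delta^g(L^+)>0\ \ (g\ne b).\tag{1}$$

**Lemma 2.** *Let $A,W\subset V$ and $|W|\le r-1$.*

(i) *If $(L^-\setminus A)\cup W$ is unanimous, then $\lambda^a(W\setminus L^-)\le\lambda^a(A)$.*

(ii) *If $(L^+\cup A)\setminus W$ is unanimous, then $\lambda^b(W\cap L^+)\le\lambda^b(A)$.*

*Proof.* If the inequality in (i) fails, the set in (i) has $\delta^a>0$. Also $\lambda^a(W)>0$, so $\lambda^g(W)=0$ for some $g\ne a$. By (1) the set then has $\delta^g<0$, a contradiction. Part (ii) follows by taking complements. □

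**3. Prime power numbers of groups.** In this section we determine $\tau_1(r,n)$ for prime powers $r$ and $n\ge3$.

**Theorem 1.** (See [2, 13, 16].) *Let $r$ be a prime power and $|V|=(r-1)(n+1)+1$. For every continuous map $f$ from the probability vectors on $V$ to $\mathbf R^n$, some $\lambda\in X(V)$ satisfies $f(\lambda^1)=\dots=f(\lambda^r)$.*

**Corollary 1.** *If $r$ is a prime power, any $(r-1)(n+1)+1$ points in $\mathbf R^n$ are splittable, for every norm.*

*Proof.* Add $\varepsilon\|x\|_2^2$ to the objective of $(\mathrm P_\mu)$. The minimizer becomes unique and continuous in $\mu$, and it still has norm at most $2\max_i\|d_i\|$. Apply Theorem 1, and let $\varepsilon\to0$ along a subsequence on which the weights and the common minimizers converge. □

**Theorem 2.** *For $n\ge3$ and $r\ge2$ we have $\tau_1(r,n)\ge(r-1)(n+1)+1$. Equality holds if $r$ is a prime power.*

*Proof.* Let $V$ be the disjoint union of $W_0,\dots,W_n$, each of size $r-1$, and let $\mathcal P$ be a maximal chain containing $W_0$. Suppose that $\lambda$ makes all members of the $n$ chains $\{P\cup W_t:P\in\mathcal P\}$, $1\le t\le n$, unanimous.

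Let $P$ be the first member of $\mathcal P$ for which $\delta<0$ fails. Then $\delta^a(P)\ge0$ for exactly one group $a$. If $t\ge1$ and $\lambda^a(W_t)>0$, then $\delta(P\cup W_t)$ has a negative component, so $\delta^a(P)=0$ and $\lambda^a(W_t\setminus P)=0$.

If such a $t$ existed, $P$ would meet $W_t$ and hence contain $W_0$. It would then contain the whole support of $\lambda^a$, contrary to $\delta^a(P)=0$. Thus $\lambda^a(W_0)=1$.

Choose $g$ with $\lambda^g(W_0)=0$. Unanimity of $W_0\cup W_t$ gives $\lambda^g(W_t)\ge1/2$ for $t=1,\dots,n$, which is impossible for $n\ge3$. Now use Lemma 1 and Corollary 1. □

**4. An equivariant map.** In this section $r$ is not a prime power, so $r\ge6$, and $H$ is a finite set with $|H|\ge r$. A map $X(H)\to\mathbf R^r$ is *equivariant* if it commutes with permutations of the groups.

Theorem 6 of [1] says that every complex with a free piecewise linear action of the symmetric group on $r$ letters has an equivariant map to $(\mathbf R^2)^r$ that avoids the diagonal. For the complex $X(H)$ this reads as follows.

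**Theorem 3.** (See [1].) *There are continuous equivariant maps $F_1,F_2:X(H)\to\mathbf R^r$ such that $F_1(\xi)$ and $F_2(\xi)$ are never both multiples of $\mathbf 1$.*

For $I\subset H$ with $1\le|I|\le2$, we put $\omega_I(\xi)\equiv\max_g\xi^g(I)$. A *monomial* is a finite, possibly empty, product of such functions. Its values lie in $[0,1]$. For $y\in\mathbf R^r$ we put $\operatorname{osc}y\equiv\max_g y^g-\min_g y^g$.

**Lemma 3.** *There are $\gamma>0$ and maps $\varphi_1,\varphi_2:X(H)\to\mathbf R^r$, each a finite sum of terms $\pm s(\xi)\,\xi(i)$ with $s$ a monomial and $i\in H$, such that*

$$\max_{j=1,2}\operatorname{osc}\varphi_j(\xi)\ge\gamma\qquad\text{for all }\xi\in X(H).\tag{2}$$

*Proof.* Since the supports are disjoint,

$$F_j(\xi)=\sum_{i\in H}q_{ji}(\xi)\,\xi(i),\qquad\text{where}\quad q_{ji}(\xi)\equiv\sum_{g}\frac{F_j^g(\xi)\,\xi^g(i)}{\|\xi^g\|_2^2}.$$

The functions $q_{ji}$ are continuous and invariant under permutations of the groups.

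The weight of $i$ is $\omega_{\{i\}}$. Two distinct elements $i,k$ of positive weight lie in the same support if and only if $\omega_{\{i,k\}}=\omega_{\{i\}}+\omega_{\{k\}}$. So the monomials separate the orbits of $X(H)$. By the Stone–Weierstrass theorem, each $q_{ji}$ is a uniform limit of rational combinations of monomials.

By compactness, $F_1,F_2$ satisfy an inequality of the form (2), and so do sufficiently close approximations. Finally we clear denominators and repeat terms. □

**5. Construction of rectilinear instances.** This section proves the main result.

**Theorem 4.** *If $r$ is not a prime power, there is $c_r>0$ such that $\tau_1(r,n)\ge(r-1+c_r)n$ for all sufficiently large $n$.*

Adding $r-1$ points and one dimension does not change $m-(r-1)n$. This familiar device raises the dimension of a counterexample [11]. Here each such addition will perform an arithmetic operation on the weights.

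We assemble these operations into a module that evaluates $\varphi_1,\varphi_2$ approximately. The module works only if every group has positive weight in a certain part of it. We therefore use many modules and force this to happen in one of them. The following lemma keeps the cost of doing so small. Its last step is Maurey's sampling argument [14].

**Lemma 4.** *Let $0<\varepsilon<1$, let $m=|V|$ be sufficiently large in terms of $\varepsilon$, and let $S\subset V$. There are $\lceil\sqrt m\rceil$ subsets of $V$ such that every $\lambda\in X(V)$ making them unanimous satisfies $\operatorname{osc}\lambda(S)\le\varepsilon$.*

*Proof.* Choose $\theta$ uniformly in $[0,1]$. Form a random set $R$ by including each $i$ independently with probability $(1+1_S(i)-\theta)/2$.

Let $\mu,\nu$ be probability vectors with disjoint supports and $\mu(S)-\nu(S)\ge\varepsilon/2$. With probability at least $\varepsilon/4$ we have $\nu(S)+\varepsilon/8\le\theta\le\mu(S)-\varepsilon/8$. Given such a $\theta$, the variables $\mu(R)-\frac12$ and $\frac12-\nu(R)$ are independent, are at most $\frac12$, and have means at least $\varepsilon/16$. Each thus exceeds $\varepsilon/32$ with probability at least $\varepsilon/16$. Hence

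$$\mu(R)>\tfrac12+\tfrac{\varepsilon}{32},\qquad \nu(R)<\tfrac12-\tfrac{\varepsilon}{32}\tag{3}$$

holds with probability at least $\varepsilon^3/1024$.

Put $k=\lceil\log^2m\rceil$. At most $m^{2k}$ such pairs $(\mu,\nu)$ have all entries in $\frac1k\mathbf Z$, and $m^{2k}(1-\varepsilon^3/1024)^{\sqrt m}<1$ for large $m$. So we can fix $\lceil\sqrt m\rceil$ sets such that each of these pairs satisfies (3) for one of the sets.

Suppose that $\lambda^g(S)-\lambda^h(S)>\varepsilon$. Let $\mu,\nu$ be the empirical distributions of $k$ independent samples from $\lambda^g,\lambda^h$, respectively. Their supports are disjoint. By Hoeffding's inequality, for large $m$ and with positive probability, they are within $\varepsilon/32$ of $\lambda^g,\lambda^h$ on $S$ and on all the fixed sets. By (3), one of the fixed sets has $\lambda^g(R)>\frac12>\lambda^h(R)$. □

A *module* consists of a set $Z$ of $3r-2$ elements and *blocks* $W_1,\dots,W_T$ of $r-1$ elements each, all disjoint. Each block is declared *left* or *right*, and $Z$ is right. We put $U_t\equiv Z\cup W_1\cup\dots\cup W_t$.

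Let $V$ be the disjoint union of $K$ identical modules. Let $L$ be the set of all left elements of $V$, and let $S_t$ be the union of the sets $U_t$ of all modules. Fix a maximal chain $\mathcal P$ of subsets of $V$ containing $L$. Below, $P$ ranges over $\mathcal P$.

Each block $W=W_t$ has an auxiliary chain $\mathcal C$. There are three kinds of block.

* A *guard* of an element $i\in U_{t-1}$, written $G_i$, lies on the side opposite to $i$ and has
$$\mathcal C=\{P\setminus\{i\}:P\subset L\}\cup\{P\cup\{i\}:P\supset L\}.$$
* A *starter* of an element $i\in Z$ is left and has $\mathcal C=\{P\cup\{i\}:P\in\mathcal P\}$.
* An *ordinary block on* $\mathcal Q$, where $\mathcal Q$ is a chain of sets $Q$ with $Q\triangle L\subset U_{t-1}$, has
$$\mathcal C=\{P\setminus U_{t-1}:P\subset L\}\cup\mathcal Q\cup\{P\cup U_{t-1}:P\supset L\}.$$

The *chain of $W$* is $\{Q\cup W:Q\in\mathcal C\}$ if $W$ is right, and $\{Q\setminus W:Q\in\mathcal C\}$ if $W$ is left. Members of $\mathcal Q$ are specified by their symmetric differences with $L$, so the following description does not depend on $K$. It depends on a large integer $\Lambda$, chosen later. Blocks are numbered in order of creation.

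**The Module**

**Step 0.** Create a guard and a starter of each $i\in Z$. Let $\Sigma_0$ consist of $Z$ and these blocks.

**Step 1.** For $j=0,\dots,6$ in turn, create a left and a right ordinary block on $\{Q\}$ for every $Q$ with $Q\triangle L\subset\Sigma_j$. Adding these blocks to $\Sigma_j$ gives $\Sigma_{j+1}$.

**Step 2.** Let $I$ consist of at most $r-1$ existing elements outside $\Sigma_1$, all on one side. A *replica* of $I$ is a new ordinary block on the opposite side, on the chain $\{(L\triangle I)\setminus\Sigma_1,\ (L\triangle I)\cup\Sigma_1\}$.

To *double* a block $I$ outside $\Sigma_3$, create two replicas $I',I''$ of it. Then create its *double*, an ordinary block on $\{Q\}$ on the side of $I$, where

$$Q=(L\cup\Sigma_3)\setminus(I'\cup I'')\ \text{ if $I$ is right},\qquad Q=(L\setminus\Sigma_3)\cup I'\cup I''\ \text{ if $I$ is left}.$$

Starting from each block of $\Sigma_7\setminus\Sigma_6$, double $\Lambda$ times in succession. Let $H$ be the union of the last doubles. Note that $|H|$ depends only on $r$.

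**Step 3.** Fix $\varphi_1,\varphi_2$ as in Lemma 3, independently of $\Lambda$. Let $C$ be their total number of terms plus two.

A left (right) *image* of $I\subset H$ is a union of new left (right) blocks, one for each $i\in I$. The block for $i$ is a replica of $\{i\}$ or a replica of such a replica. A *ruler* for $I$ is a sequence $\emptyset=B_0\subset B_1\subset\dots\subset B_{C\Lambda}$ in which each increment consists of a new left image of $H$ and a new left image of $I$.

For a set $A$ of existing right elements, let $\mathcal Q(A,I)$ be the chain of sets $(L\setminus B_x)\cup A$ formed with a new ruler for $I$. Let $[A,I]$ denote a new right ordinary block on this chain.

For each term $\pm\omega_{I_1}\cdots\omega_{I_k}\,\xi(i)$ of $\varphi_1$ or $\varphi_2$, put $I_{k+1}=\{i\}$, and let $A_0$ be a union of $\Lambda$ new right images of $H$. For $l=1,\dots,k+1$, create

$$Y_l=[A_{l-1},I_l],\qquad Y_l'=[Y_l,\emptyset],\qquad\text{and put }A_l=Y_l\cup Y_l'.$$

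The *output* of the term is $Y_{k+1}$ if its sign is plus, and $Y'_{k+1}$ otherwise. Let $\Phi_j$ be the union of the outputs of the terms of $\varphi_j$. Form the two *final chains* $\mathcal Q(\Phi_j,\emptyset)$, $j=1,2$. No block is created on them.

**Step 4.** Create a guard of every element that is not in a guard and has no guard yet. Thus each element either lies in a guard or has exactly one guard, but not both.

Let $\mathcal F$ consist of $\mathcal P$, the sets given by Lemma 4 for $S_0,\dots,S_T$ with $\varepsilon=2^{-T-1}$, and the following $T+3$ chains for each module:

* the chains of its $T$ blocks;
* its two final chains;
* the chain $\{P\cup Z:P\in\mathcal P\}$.

Here $K$ is large enough for Lemma 4. Then $V$ has $m$ elements and $\mathcal F$ is a union of $n_K$ chains, where

$$m=K\big((r-1)(T+3)+1\big),\qquad n_K=K(T+3)+1+(T+1)\lceil\sqrt m\rceil.\tag{4}$$

For the rest of the section, suppose that $\lambda\in X(V)$ makes all members of $\mathcal F$ unanimous. We put $z\equiv\delta(L)$ and use the notation of (1).

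**Lemma 5.** *We have $L^-\subset L\subset L^+$. If $z$ has a positive component, then $z^b=0$, and $\lambda^b(G_i)\ge\lambda^b(i)$ for every guarded right element $i$.*

*Proof.* Suppose that $z$ has a positive component, so that $z\ge0$. Let $R$ be the smaller of $L$ and $L^+$. Then $\delta^b(R)=0$, and $\delta^g(R)>0$ for some $g\ne b$.

Let $i\in R$ be guarded, with $\lambda^b(i)>0$. The set $(R\setminus\{i\})\cup G_i$ belongs to $\mathcal F$ and has $\delta^g>0$. Hence $\lambda^b(i)\le\lambda^b(G_i)$.

Let $i$ be a guarded right element. The chain of $G_i$ contains $(L^+\cup A)\setminus G_i$ for some $A\subset\{i\}$. By Lemma 2, $\lambda^b(G_i\cap R)\le\lambda^b(i)$.

Every element of $R$ is guarded or lies in the guard of a right element. Summing over guarded elements $i$, we obtain

$$\tfrac12=\lambda^b(R)\le\sum_{i\text{ left}}\lambda^b(G_i)+\sum_{i\text{ right}}\lambda^b(i)=\lambda^b(V\setminus L)=\tfrac12-z^b\le\tfrac12 .$$

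Equality holds throughout. Thus $z^b=0$, and $\lambda^b(G_i\cap R)=\lambda^b(i)$ for guarded right $i$.

In particular $z>0$ is impossible, so $L\subset L^+$ in all cases. The argument used only $\mathcal P$ and the guards, whose definition is symmetric under taking complements and exchanging sides. So $z<0$ is also impossible, and $L^-\subset L$. □

**Lemma 6.** *In some module, $\lambda(Z)>0$ and there is a group $h$ with*

$$\delta^h(L\setminus\Sigma_0)<0<\delta^h(L\cup\Sigma_0).$$

*Proof.* By Lemma 5, the chain of a right block $W_t$ contains $(L^-\setminus A)\cup W_t$ for some $A\subset U_{t-1}$, and $W_t\cap L^-=\emptyset$. Lemma 2 gives $\lambda^a(W_t)\le\lambda^a(U_{t-1})$. In the same way, $\lambda^b(W_t)\le\lambda^b(U_{t-1})$ for a left block.

Summing over the modules gives $\lambda^g(S_t)\le2\lambda^g(S_{t-1})$ for $g=a$ or $g=b$. By Lemma 4, the numbers $\mu_t\equiv\min_g\lambda^g(S_t)$ satisfy $\mu_t\le2(\mu_{t-1}+\varepsilon)$. Since $\mu_T=1$,

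$$1+2\varepsilon\le2^T(\mu_0+2\varepsilon)=2^T\mu_0+1 .$$

Thus $\mu_0>0$, and some module has $\lambda^a(Z)>0$. In this module $\delta^a(L^-\cup Z)>0$, so $\delta(L^-\cup Z)\ge0$. By (1), $\lambda(Z)>0$.

It remains to find $h$ with $z^h=0$ and with positive weight on the left part of $\Sigma_0$. If $z$ has a positive component, Lemma 5 shows that $h=b$ works.

Otherwise $z\le0$, and $L^-\subset L$ gives $z^a=0$. Choose $i\in Z$ with $\lambda^a(i)>0$, and let $W$ be its starter. The set $(L^-\cup\{i\})\setminus W$ has $\delta^g<0$ for $g\ne a$. Hence $\lambda^a(W)\ge\lambda^a(i)>0$, and $h=a$ works. □

From now on we work in this module. We put

$$u_j\equiv\delta(L\cup\Sigma_j),\qquad v_j\equiv-\delta(L\setminus\Sigma_j),\qquad \sigma_j\equiv u_j+v_j=\lambda(\Sigma_j)>0 .$$

The next lemma shows that the errors of replicas are small compared with the weight of $H$, in every group.

**Lemma 7.** *We have $|z|<\sigma_1$ and $\lambda(H)\ge\Lambda\sigma_1$. Every replica $W$ of a set $I$ satisfies $|\lambda(W)-\lambda(I)|<\sigma_1$.*

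*Proof.* For an ordinary block $W$ on $\{Q\}$, unanimity gives

$$\begin{aligned}&\lambda(W)\ge-\delta(Q)&&\text{if $W$ is right and $\delta(Q)$ has a positive component,}\\ &\lambda(W)\ge\delta(Q)&&\text{if $W$ is left and $\delta(Q)$ has a negative component.}\end{aligned}\tag{5}$$

Let $j\le6$. Suppose that $u_j^h,v_j^h>0$, and let $g\ne h$. Take the set $Q$ that agrees with $L$ outside $\Sigma_j$ and with the support of $\lambda^h$ inside $\Sigma_j$. It has $\delta^h(Q)=u^h_j>0$ and $\delta^g(Q)=-v_j^g$. By (5), a right block of $\Sigma_{j+1}\setminus\Sigma_j$ has $\lambda^g\ge v_j^g$.

Using instead the complement of that support inside $\Sigma_j$, we find a left block with $\lambda^g\ge u_j^g$. Therefore $u_{j+1}^g,v_{j+1}^g\ge\sigma_j^g$.

The vectors $u_j,v_j$ are nondecreasing in $j$, so Lemma 6 gives $u_1,v_1>0$. From then on any group may serve as $h$. Thus

$$u_{j+1},v_{j+1}\ge\sigma_j,\qquad\sigma_{j+1}\ge2\sigma_j\qquad(1\le j\le6).$$

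Moreover, for each $g$ some block of $\Sigma_7\setminus\Sigma_6$ has $\lambda^g\ge\sigma_6^g/2\ge4\sigma_3^g$. Since $-v_1\le z\le u_1$, we have $|z|<\sigma_1$.

For a replica $W$ of $I$, two members of its chain have $\delta=y-v_1$ and $\delta=y+u_1$, where $y=\pm(\lambda(W)-\lambda(I))$. Both $\lambda(W)$ and $\lambda(I)$ have a zero component. So $y$ has a nonpositive component and a nonnegative component. Unanimity gives $-u_1\le y\le v_1$, whence $|y|<\sigma_1$.

Let $W$ be the double of a right block $I$. Its set $Q$ has $\delta(Q)=u_3-\lambda(I'\cup I'')$. If $\lambda^g(I)=0$, then $\lambda^g(I'\cup I'')<2\sigma_1^g\le u_3^g$. So (5) applies and gives

$$\lambda(W)\ge2\lambda(I)-2\sigma_1-u_3\ge2\lambda(I)-2\sigma_3 .$$

The same holds for left blocks, with $v_3$ in place of $u_3$. Hence $\lambda(W)-2\sigma_3\ge2(\lambda(I)-2\sigma_3)$. After $\Lambda$ doublings we obtain $\lambda(H)\ge2^{\Lambda}\sigma_3\ge\Lambda\sigma_1$. □

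*Proof of Theorem 4.* Divide the $g$th components of $\lambda$, $\delta$ and $z$ by $\lambda^g(H)$, and call the results $\hat\lambda$, $\hat\delta$ and $\hat z$. Signs are unchanged. The restriction $\xi$ of $\hat\lambda$ to $H$ lies in $X(H)$. All constants in $O(\cdot)$ below depend only on $r$ and the fixed expressions for $\varphi_1,\varphi_2$, and not on $\Lambda$, $K$ or $\lambda$.

By Lemma 7, $\hat z=O(1/\Lambda)$, and an image of $I$ has $\hat\lambda=\xi(I)+O(1/\Lambda)$. Hence $\hat\lambda(A_0)=\Lambda\mathbf 1+O(1)$, and a ruler for $I$ satisfies

$$\hat\lambda(B_x)=x(\mathbf 1+\xi(I))+O(1)\qquad(0\le x\le C\Lambda).$$

Consider a chain $\mathcal Q(A,I)$ from Step 3 with $\hat\lambda(A)\le(C-1)\Lambda\mathbf 1$. Let $W=[A,I]$, or let $W=\emptyset$ for a final chain. We claim that, for large $\Lambda$,

$$\hat\lambda(A\cup W)=\Big(\max_g\frac{\hat\lambda^g(A)}{1+\xi^g(I)}\Big)\big(\mathbf 1+\xi(I)\big)+O(1).\tag{6}$$

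Indeed, each vector $y_x\equiv\hat z+\hat\lambda(A\cup W)-\hat\lambda(B_x)$ is nonnegative or nonpositive, by unanimity. The vector $y_{C\Lambda}$ is negative at a zero component of $\hat\lambda(W)$. So there is a first $x$ with $y_x\le0$.

If $x=0$, then $\hat z\le y_0\le0$. Otherwise $y_{x-1}\ge0$ and $y_{x-1}-y_x=O(1)$. In both cases $y_x=O(1)$, that is,

$$\hat\lambda(A)+\hat\lambda(W)=x(\mathbf 1+\xi(I))+O(1).$$

Since $\hat\lambda(W)$ is nonnegative and has a zero component, $x$ differs by $O(1)$ from the maximum in (6). This proves the claim.

Now follow one term through Step 3. Suppose that $\hat\lambda(A_{l-1})=\Lambda s\mathbf 1+O(1)$ with $s\in[0,1]$. Since $|I_l|\le2<r$, the vector $\xi(I_l)$ has a zero component. Two applications of (6) give

$$\hat\lambda(Y_l)=\Lambda s\,\xi(I_l)+O(1),\qquad \hat\lambda(A_l)=\hat\lambda(Y_l)+\hat\lambda(Y'_l)=\Lambda s\,\omega_{I_l}(\xi)\mathbf 1+O(1).$$

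By induction, the value of $\hat\lambda$ on the output is $\Lambda$ times the term, up to a multiple of $\mathbf 1$ and an error $O(1)$. Its components are at most $\Lambda+O(1)$. Therefore

$$\operatorname{osc}\hat\lambda(\Phi_j)=\Lambda\operatorname{osc}\varphi_j(\xi)+O(1),$$

and $\hat\lambda(\Phi_j)\le(C-1)\Lambda\mathbf 1$ for large $\Lambda$. Applying (6) to the final chains gives $\operatorname{osc}\hat\lambda(\Phi_j)=O(1)$ for $j=1,2$. By (2), $\gamma\Lambda=O(1)$.

Fix $\Lambda$, depending only on $r$, so large that this is a contradiction. This also fixes $T$. By Lemma 1, $\tau_1(r,n)>m$ whenever $K$ is large and $n\ge n_K$. For given $n$, take the largest $K$ with $n_K\le n$. By (4),

$$\liminf_{n\to\infty}\frac{\tau_1(r,n)}n\ge r-1+\frac1{T+3}.\qquad\square$$

The coordinates in Lemma 1 are ranks. Hence Corollary 1 and Theorem 4 have a purely combinatorial form.

**Corollary 2.** *For $r\ge2$, the following statement is true if and only if $r$ is a prime power. For every $n$ and any $n$ linear orders on a set of $(r-1)(n+1)+1$ elements, there are $r$ probability distributions with disjoint supports that have a common median in each order.*

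**6. Other $\ell_p$ norms.** For $1<p<\infty$, a distant demand point of small weight can move the optimal location when distances are raised to the power $p$. This allows a shorter construction.

**Theorem 5.** *Let $1\le p\le\infty$ and $r\ge2$. The bound $\tau_p(r,n)\le(r-1)(n+1)+1$ holds for all $n$ if and only if $r$ is a prime power or $p\in\{2,\infty\}$. In all other cases $\tau_p(r,n)-(r-1)n\to\infty$ as $n\to\infty$.*

*Proof.* Corollary 1, Theorem 4 and Tverberg's theorem leave two cases.

(i) Let $p=\infty$. All norms on $\mathbf R$ are Euclidean, so it suffices to prove $\tau_\infty(r,n)\le3r-2$ for $n\ge2$. Let $x$ minimize $\sum_i\|x-d_i\|_\infty$, and choose subgradients of the summands at $x$ whose sum is zero.

Write the $i$th of them as a convex combination $\sum_e\alpha_{ie}e$ of signed unit vectors that are themselves subgradients of the $i$th summand. Then $\alpha_e\equiv\sum_i\alpha_{ie}$ equals $\alpha_{-e}$. The matrix with entries

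$$\sum_{e:\,\alpha_e>0}\alpha_{ie}\,\alpha_{k,-e}/\alpha_e\qquad(i,k\in V)$$

is therefore doubly stochastic. By Birkhoff's theorem, there is a permutation $\pi$ for which all entries $(i,\pi(i))$ are positive.

The summands $i$ and $\pi(i)$ then have opposite subgradients at $x$, so $x\in E(\{d_i,d_{\pi(i)}\})$. A cycle of $\pi$ of length $l$ contains at least $l/3$ disjoint sets $\{i,\pi(i)\}$. Thus $3r-2$ points give $r$ groups.

(ii) Let $1<p<\infty$, $p\ne2$, and let $r$ not be a prime power. Fix any finite $H$ with $|H|\ge r$, and put $\psi(x)\equiv|x|^{p-1}\operatorname{sgn}x$. A *program* is a sequence of maps $w_1,\dots,w_T:X(H)\to\mathbf R^r$ of the form

$$w_t(\xi)=\sum_{i\in H}\psi(x^t-e_{ti})\,\xi(i)-\sum_{l<t}c_{tl}\,w_l(\xi).\tag{7}$$

Here $e_{ti},c_{tl}$ are real constants, and $x^t$ is the unique number for which the least component of the right side is zero.

Let $\mathcal W$ be the uniform closure of the linear span of all maps occurring in programs. Programs can be concatenated, and the value in (7) depends continuously on $\xi$ and on the second sum. Hence replacing that sum by any $y\in\mathcal W$ gives a member of $\mathcal W$.

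With all $e_{ti}=0$, this member is $(\max_gy^g)\mathbf 1-y$. So $(\max_gy^g)\mathbf 1\in\mathcal W$.

Next let $1\le|I|\le2$, and take $e_{ti}=-1$ on $I$ and $e_{ti}=0$ elsewhere. Let $y=s\mathbf 1\in\mathcal W$ with a scalar function $s$. Since $\xi(I)$ has a zero component, we obtain

$$\kappa(s)\,\xi(I)\in\mathcal W,\qquad\text{where}\quad\kappa(s)\equiv\psi(\psi^{-1}(s)+1)-s .$$

Taking $s=0$ gives $\xi(i)\in\mathcal W$ for all $i$, and hence $\mathbf 1\in\mathcal W$.

Since $\kappa(0)=1\ne2^{p-1}-1=\kappa(1)$, we have $\kappa'(s_0)\ne0$ for some $s_0\in(0,1)$. The quotients $(\kappa(s_0+\theta s)-\kappa(s_0))/\theta$ tend uniformly to $\kappa'(s_0)s$ as $\theta\to0$. Thus $s\mathbf 1\in\mathcal W$ implies $s\,\xi(I)\in\mathcal W$, and then $s\,\omega_I\mathbf 1\in\mathcal W$.

It follows that $\varphi_1,\varphi_2\in\mathcal W$. By (2), some program has two linear combinations

$$y_j=\sum_{l\le T}c_{T+j,l}\,w_l\qquad(j=1,2)$$

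that are never both multiples of $\mathbf 1$. By appending steps, we can give $T$ any sufficiently large value.

Let $V=H\cup W_1\cup\dots\cup W_T$ with $|W_l|=r-1$. Put $c_{tt}=1$, $c_{tl}=0$ for $l>t$, and $e_{ti}=0$ for $t>T$. Define demand points in $\mathbf R^{T+2}$ by

$$d_i^t=e_{ti}\quad(i\in H),\qquad d_i^t=\Lambda\,\psi^{-1}(c_{tl})\quad(i\in W_l).$$

Suppose that they are splittable for a sequence $\Lambda\to\infty$. Efficiency is unchanged when distances are raised to the power $p$. So for each $\Lambda$ there are $\lambda\in X(V)$ and a common minimizer $x$ of the functions $\sum_i\lambda^g_i\|x-d_i\|_p^p$. With $v_l\equiv\Lambda^{p-1}\lambda(W_l)$, the optimality condition in coordinate $t$ is

$$\sum_{i\in H}\psi(x^t-e_{ti})\lambda(i)+\psi(x^t)\sum_{l>t}\lambda(W_l)+\sum_{l\le\min(t,T)}\psi\big(x^t/\Lambda-\psi^{-1}(c_{tl})\big)v_l=0.\tag{8}$$

We show by induction on $t$ that all $x^t$ and $v_t$ are bounded. Choose a group $g$, with $\lambda^g(W_t)=0$ if $t\le T$. Its weight on the earlier blocks tends to zero, so its weight on $H$ and the later blocks tends to one.

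If $x^t\to+\infty$ along a subsequence, the first two sums in (8) together tend to $+\infty$ in component $g$, while the third is bounded below. This is impossible, and so is $x^t\to-\infty$. Thus $x^t$ is bounded. For $t\le T$ the coefficient of $v_t$ in (8) then tends to $-1$, so $v_t$ is bounded too.

Along a subsequence, $x$ and all $v_t$ converge, and $\lambda$ restricted to $H$ tends to some $\xi\in X(H)$. Each limit of $v_t$ has least component zero. Comparing (8) with (7) shows inductively that this limit is $w_t(\xi)$. For $t=T+1,T+2$, the limit of (8) then says that $y_1(\xi)$ and $y_2(\xi)$ are both multiples of $\mathbf 1$, a contradiction.

Hence the family is not splittable for large $\Lambda$. Separating repeated points gives $\tau_p(r,T+2)>|H|+(r-1)T$ for all large $T$. Since $|H|$ is arbitrary, the theorem follows. □

**7. Conclusions.** Efficient sets for the rectilinear norm satisfy Tverberg's theorem in all dimensions exactly when the number of groups is a prime power. In that case Tverberg's number is sharp for $n\ge3$. Otherwise it is too small by an amount proportional to $n$ in high dimensions. The prime power condition of the topological theory is therefore already necessary for weighted medians of finitely many linear orders. Among the $\ell_p$ norms, only the Euclidean and maximum norms do not require it.

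Our constant $c_r$ is very small, and the dimensions of our examples are very large. When $r$ is not a prime power, we have not determined the exact growth rate of $\tau_1(r,n)$ or the first dimension in which Tverberg's bound fails.
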